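\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zp}{\mathbb{Z}_{(p)}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\conv}{\operatorname{conv}}

\title{Depth-Bounds for Integral Maxout Networks\\ via Prime Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a maximum can be computed exactly by a maxout network with integer weights. With layers of ranks $r_1,\dots,r_\ell$, a tournament computes the maximum of $r_1\cdots r_\ell$ numbers. Grillo, Hertrich, and Loho found that the ranks $(3,2)$ reach $7$ numbers instead of $6$. We determine, up to one additional layer of rank~$2$, how far the product bound can be improved: round every rank up to a power of a prime $p$, multiply, and minimize over $p$. In particular, $\ell$ layers of rank $r$ compute the maximum of $\Theta(q^\ell)$ numbers and no more, where $q$ is the least prime power with $q\geq r$. Rank $3$ thus gives exactly $3^\ell$, while rank $6$ gives $\Theta(7^\ell)$. We also prove that, for two or more layers, the product bound is tight if and only if all ranks are powers of one prime, and that $7$ is optimal for the ranks $(3,2)$.
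\end{abstract}

\section{Introduction}

Maxout units \citep{goodfellow} generalize the ReLU by taking the maximum of $r$ affine functions of their inputs. The number $r$ is the \emph{rank} of the unit. To understand which functions networks of such units represent exactly, it suffices to understand a single family. Every continuous piecewise linear function on $\R^d$ is a signed sum of maxima of $d+1$ affine functions \citep{wangsun}, so the depth needed for the maximum governs the depth needed in general \citep{arora,hertrich}.

For unrestricted weights, this question is settled. After successive improvements by \citet{bakaev} and \citet{ruess}, it was shown by \citet{brunck} that two hidden ReLU layers compute every maximum; see also \citet{zimmermann}. These networks have to divide. With integer weights, $\ell$ ReLU layers compute the maximum of $2^\ell$ numbers and no more \citep{haase}. Logarithmic depth is also necessary whenever some prime is excluded from the denominators \citep{averkov}.

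Much less is known for higher ranks. Let $N(\rr)$ be the largest $n$ such that a network with integer weights and layers of ranks $\rr=(r_1,\dots,r_\ell)$ computes the maximum of $n$ numbers. Taking maxima of groups in each layer gives the \emph{product bound} $N(\rr)\geq r_1\cdots r_\ell$. In their study of networks conforming with the braid fan, \citet[Section~6]{grillo} discovered that a layer of rank $3$ followed by a layer of rank $2$ computes the maximum of $7$ numbers. They remark that, as one can check by computer, integer weights suffice for this. So the product bound, which is exact for integral ReLU networks, fails for integral maxout networks.

This leaves open when it fails and by how much. Replacing each maxout layer by ReLU layers and applying the theorem of \citet{haase} gives $N(\rr)\leq\prod_i 2^{\lceil\log_2 r_i\rceil}$. For $\ell$ layers of rank $3$, these bounds leave the range from $3^\ell$ to $4^\ell$, and for rank $6$ the range from $6^\ell$ to $8^\ell$.

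\paragraph{Our contributions}
For a prime $p$, let $Q_i=Q_i(p)$ be the least power of $p$ with $Q_i\geq r_i$. We prove that every rank vector satisfies
\begin{equation}\label{eq:main}
1+\min_p\ \sum_{i=1}^\ell (r_i-1)\,Q_{i+1}\cdots Q_\ell
\ \leq\ N(\rr)\ \leq\
1+\min_p\Big(\prod_{i=1}^\ell Q_i-\prod_{i=1}^\ell (Q_i-r_i+1)\Big).
\end{equation}
The two sides match up to one layer: $\min_p Q_1\cdots Q_\ell$ is at least $N(\rr)$, and it is exceeded once a layer of rank $2$ is put in front. For $\ell$ layers of rank $r$, and the least prime power $q\geq r$, we obtain
\[
\tfrac{r-1}{q-1}\,q^\ell\ \leq\ N(r,\dots,r)\ \leq\ q^\ell .
\]
Hence the product bound can be beaten by a factor that is exponential in the depth.

In Section~\ref{sec:obstruction} we prove the right-hand inequality of \eqref{eq:main}. We track high powers of the functions at the neurons modulo $p$, following the idea of \citet{haase} and \citet{averkov}. Their volume invariant suggests the coarser bound $Q_1\cdots Q_\ell$. We use higher moments to obtain the subtracted term, which is what excludes $8$ numbers for the ranks $(3,2)$.

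In Section~\ref{sec:construction} we prove the left-hand inequality, which is our main result. We encode maxout units as words in a bar construction, with the length of a word one less than the rank. We then show that, when all primes other than $p$ are invertible, words can be shortened at almost no cost unless their length is a power of $p$. The networks obtained for the different primes combine into one network with integer weights.

Finally, in Section~\ref{sec:tight} we characterize the rank vectors for which the product bound is tight, and we determine $N(\rr)$ exactly for two infinite families. This includes a proof of $N(3,2)=7$ that uses no computer. Table~\ref{tab:values} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
ranks $\rr$ & $(3,2)$ & $(2,2,3)$ & $(6,6)$ & $(2,3,2,3)$ & $(6,6,6)$\\
\midrule
product bound & $6$ & $12$ & $36$ & $36$ & $216$\\
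$N(\rr)$ & $7$ & $15$ & $41$ to $46$ & $51$ to $61$ & $286$ to $336$\\
\bottomrule
\end{tabular}
\caption{Consequences of \eqref{eq:main} and Corollary~\ref{cor:exact}.}
\label{tab:values}
\end{table}

\paragraph{Further Related Work}
The closest construction is the homological proof of \citet{brunck}. From it we take the strategy of working with chains of polytopes modulo lower-dimensional pieces and of forming pyramids over Minkowski sums. That proof removes obstructions with a dilation, which divides by numbers of the form $2^k-1$ and so does not give integer weights. We use the bar constructions of \citet{em} and the vanishing lemma of \citet{pirashvili} instead. That this lemma singles out degrees that are powers of $p$ is familiar from functor homology \citep{fls}.

On the side of obstructions, \citet{myrisiotis} phrases the modular argument for ReLU networks through intersection products. \citet{cheng} studies which multiples of the maximum of six or seven numbers have integral ReLU networks with two hidden layers. Maxout networks with arbitrary real weights have been studied through their Newton polytopes \citep{balakin} and under sparsity constraints \citep{grillohofmann}.

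\section{Preliminaries}\label{sec:prelim}

Appendix~\ref{app:notation} collects the notation, and Appendix~\ref{app:proofs} contains the proofs of all statements.

\paragraph{Polytopes}
A \emph{lattice} is a free abelian group of finite rank. We identify $\Z^d$ with the lattice of integer linear forms on $\R^d$. The \emph{support function} of a lattice polytope $P=\conv\{v_0,\dots,v_n\}$ is $h_P=\max\{v_0,\dots,v_n\}$. Minkowski sums of polytopes correspond to sums of support functions, and convex hulls of unions correspond to maxima.

Support functions satisfy inclusion--exclusion \citep[Chapter~6]{schneider}. In particular, if $P$ is triangulated with maximal simplices $P_1,\dots,P_m$, then
\begin{equation}\label{eq:valuation}
h_P=h_{P_1}+\dots+h_{P_m}+g,
\end{equation}
where $g$ is an integer combination of support functions of lower-dimensional simplices of the triangulation.

\paragraph{Integral maxout networks}
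Let $\rr=(r_1,\dots,r_\ell)$ with all $r_i\geq2$. In a \emph{rank-$\rr$ network}, each neuron of the $i$-th hidden layer takes the maximum of $r_i$ affine functions of the previous layer. The output is an affine function of the last hidden layer. The network is \emph{integral} if all weights, including the output weights, are integers. Biases and widths are unrestricted.

For a given input dimension $d$, put $\M_0=\Z^d$. Let $\M_i$ be the group generated by the functions $\max\{f_1,\dots,f_{r_i}\}$ with $f_1,\dots,f_{r_i}\in\M_{i-1}$. Then $\M_0\subseteq\M_1\subseteq\cdots$, and $\M_\ell$ is the set of functions computed by integral rank-$\rr$ networks without biases. We write $m_d=\max\{0,x_1,\dots,x_d\}$.

\paragraph{One prime at a time}
Let $\Zp$ be the ring of fractions whose denominator is not divisible by $p$. Let $d_p(\rr)$ be the supremum of all $d$ such that $m_d$ lies in the $\Zp$-span of $\M_\ell$.

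\begin{lemma}\label{lem:local}
It holds that $N(\rr)=1+\min_p d_p(\rr)$.
\end{lemma}

From now on the prime $p$ is fixed, and $Q_i$ is the least power of $p$ with $Q_i\geq r_i$. We will use the following consequence of Lucas' theorem: if $t\geq2$ is not a power of $p$, then some $\binom{t}{i}$ with $0<i<t$ is a unit of $\Zp$.

\section{An obstruction for every prime}\label{sec:obstruction}

Let $\PP$ be the graded ring of continuous functions on $\R^d$ that agree with an integer polynomial on each maximal cone of some complete rational fan. It contains $\Z[x]=\Z[x_1,\dots,x_d]$, and every function in $\M_i$ is an element of degree one. We use the integration map of toric geometry \citep{brion}, for which we include a short proof.

\begin{lemma}\label{lem:integral}
There is a $\Z[x]$-linear map $\int\colon\PP\to\Z[x]$ that vanishes on homogeneous elements of degree less than $d$. For $q\geq d$, it sends $m_d^{\,q}$ to the sum of all monomials of degree $q-d$.
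\end{lemma}

Let $U(\delta)\subseteq\PP$ be the $\Z[x]$-submodule generated by $p\cdot\PP$ and by the homogeneous elements of degree at most $\delta$. Then $U(\delta)U(\delta')\subseteq U(\delta+\delta')$. Moreover, $\int$ maps $U(d-1)$ into $p\,\Z[x]$.

Each operation of a network is easy to follow in these modules. Linear combinations commute with $p$-th powers modulo $p$. A maximum $h=\max\{f_1,\dots,f_r\}$ satisfies the monic equation $\prod_j(h-f_j)=0$, so high powers of $h$ reduce to powers below $r$.

\begin{proposition}\label{prop:power}
Let $q_i=Q_1\cdots Q_i$ and $e_i=\prod_{j\leq i}(Q_j-r_j+1)$. Then $f^{q_i}\in U(q_i-e_i)$ for all $f\in\M_i$.
\end{proposition}

Comparing this with Lemma~\ref{lem:integral} gives the right-hand inequality of \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
It holds that $d_p(\rr)\leq\prod_{i=1}^\ell Q_i-\prod_{i=1}^\ell(Q_i-r_i+1)$.
\end{theorem}

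\section{Rounding the rank up to a prime power}\label{sec:construction}

In this section, we show that one layer of rank $r_i$ multiplies $d_p$ by at least $Q_i$. Fix $a,b\geq1$. Let $\G=\G_{a,b}$ be the $\Zp$-span of all functions $\max\{g_0,\dots,g_b\}$ on $\R^d$ in which each $g_j$ is a sum of maxima of at most $a+1$ integer linear forms. Here $a$ describes what the earlier layers can do, and $b+1$ is the rank of the new layer.

\begin{proposition}\label{prop:step}
Let $Q$ be the least power of $p$ with $Q>b$. If $d\leq aQ+b$, then $m_d\in\G_{a,b}$.
\end{proposition}

The proof is by induction on $d$, and the cases $d\leq a$ are trivial. So we work under the assumption
\begin{equation}\label{eq:standing}
d>a,\quad\text{and $\G$ contains every maximum of at most $d$ integer linear forms on $\R^d$.}
\end{equation}
By \eqref{eq:valuation}, $\G$ then contains $h_P$ for every lattice polytope $P$ of dimension less than $d$. We write $[f]$ for the class of a function $f$ modulo $\G$. The goal is $[m_d]=0$.

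All chain complexes below have coefficients in $\Zp$ and live in nonnegative degrees. An \emph{algebra} is an augmented, graded-commutative differential graded algebra $C$, and $\bar C$ denotes its augmentation ideal.

\paragraph{Simplices as chains}
For a lattice $V$, let $E_n(V)$ be the free module on the tuples $(v_0,\dots,v_n)\in V^{n+1}$, modulo the tuples with two equal consecutive entries. With the usual boundary $\partial$, this is a chain complex $E(V)$. It is an algebra under the shuffle product \citep{em}: the product of $(v_0,\dots,v_m)$ and $(w_0,\dots,w_n)$ is the signed sum of the tuples of points $v_i+w_j$ along the monotone lattice paths from $(0,0)$ to $(m,n)$. The unit is $(0)$, and $E_0(V)$ is the group ring of $V$.

The \emph{cone} operator $c(v_0,\dots,v_n)=(0,v_0,\dots,v_n)$ satisfies $\partial c+c\partial=\mathrm{id}$ on $\bar E(V)$. On $E_d(\Z^d)$, define the linear map
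\[
\lambda(v_0,\dots,v_d)=\operatorname{sign}\det(v_1-v_0,\dots,v_d-v_0)\cdot[\max\{v_0,\dots,v_d\}].
\]

\begin{lemma}\label{lem:lambda}
Under assumption \eqref{eq:standing}, the following hold.
\begin{enumerate}
\item $\lambda\circ\partial=0$.
\item Let $x\in E_d(\Z^d)$ be built from tuples by products and cones. Let $P$ be built in the same way from their convex hulls, by Minkowski sums and the operation $P'\mapsto\conv(\{0\}\cup P')$. Then $\lambda(x)=\pm[h_P]$.
\item $\lambda(xy)=0$ for homogeneous $x,y\in\bar E(\Z^d)$ whose degrees sum to $d$.
\end{enumerate}
\end{lemma}

Let $A(V)\subseteq E(V)$ be the subalgebra generated by the tuples of degree at most $a$. It models the earlier layers. It agrees with $E(V)$ in degrees at most $a$, so
\begin{equation}\label{eq:connected}
H_n(\bar A(V))=0\qquad\text{for }n<a.
\end{equation}
Its terms are free modules, being submodules of free modules over a principal ideal domain.

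\paragraph{Maxout units as words}
The \emph{bar construction} $B(C)$ of an algebra $C$ is spanned by the words $[x_1|\cdots|x_t]$, $t\geq0$, which are multilinear in the \emph{letters} $x_i\in\bar C$. Such a word has degree $\sum_i(|x_i|+1)$. The boundary and the shuffle product are given recursively by $\partial[x]=-[\partial x]$ and
\begin{align*}
\partial[x|y|w]&=-[\partial x|y|w]-(-1)^{|x|}\big([xy|w]+[x|\,\partial[y|w]\,]\big),\\
[x|u]\cdot[y|w]&=[x|\,u\cdot[y|w]\,]+(-1)^{|[x|u]|\,|[y|w]|}\,[y|\,w\cdot[x|u]\,].
\end{align*}
They make $B(C)$ an algebra whose unit is the empty word \citep{em}.

Define $\varphi\colon B(A(V))\to E(V)$ by sending the empty word to $(0)$ and putting
\[
\varphi[x|w]=c\big(x\cdot\varphi(w)\big).
\]
If the letters of a word stand for support functions $g_1,\dots,g_t$, then its image stands for
\begin{equation}\label{eq:word}
\max\{0,\ g_1,\ g_1+g_2,\ \dots,\ g_1+\dots+g_t\}.
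\end{equation}
So a word of length $t$ is a maxout unit of rank $t+1$.

Put $\Lambda=\lambda\circ\varphi$ on $B(A(\Z^d))_d$. For $v\in V$, write $\langle v\rangle=(v)-(0)$. The target function corresponds to the word
\[
\sigma=\big[\,\langle x_1\rangle\,\big|\,\langle x_2-x_1\rangle\,\big|\cdots\big|\,\langle x_d-x_{d-1}\rangle\,\big]\in B(E_0(\Z^d))_d,
\]
where the $x_i$ are the coordinate forms. Call an element \emph{thin} if it is a sum of elements that come from sublattices of $\Z^d$ of rank less than $d$.

\begin{lemma}\label{lem:Lambda}
Under assumption \eqref{eq:standing}, the map $\Lambda$ vanishes on boundaries, on products of two nonempty words, on words of length at most $b$, and on thin elements. Moreover, $\Lambda(\sigma)=[m_d]$, and $\partial\sigma$ is thin in $B(E_0(\Z^d))$.
\end{lemma}

\paragraph{Shortening words}
It remains to replace $\sigma$ by words of length at most $b$, modulo elements that $\Lambda$ kills. To exploit that it kills products, we iterate the bar construction.

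Fix $k\geq Q(a+1)$. For an algebra $C$, let $\St(C)$ be the augmentation ideal of the $(k+1)$-fold bar construction $B^{k+1}(C)$, with degrees lowered by $k$ and the boundary multiplied by $(-1)^k$. It is spanned by nested words. The \emph{weight} of a nested word is its number of innermost letters. The boundary does not increase the weight. Hence the nested words of weight at most $t$ span a subcomplex $F_t\subseteq\St(A(V))$, and we put $\gr_t=F_t/F_{t-1}$.

There are two maps
\[
\overline{B(C)}\ \xrightarrow{\ \iota\ }\ \St(C)\ \xrightarrow{\ \pi\ }\ \overline{B(C)}\big/\overline{B(C)}^{\,2}.
\]
The map $\iota$ wraps a word in $k$ more pairs of brackets. The map $\pi$ undoes this and sends all other nested words to zero.

We regard all these complexes as functors of the lattice $V$. \emph{Natural} means compatible with all homomorphisms of lattices. A functor to $\Zp$-modules is \emph{projective} if natural maps from it lift along natural surjections. Put $S(V)=\St(E_0(V))$. Since $S(0)=0$, the inclusions and projections of a direct sum give a natural splitting of complexes
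\[
S(V\oplus W)=S(V)\oplus S(W)\oplus S(V|W).
\]
Call a functor $T(V,W)$ to chain complexes \emph{mixed} if it vanishes whenever $V=0$ or $W=0$.

\begin{lemma}\label{lem:stable}
The following hold.
\begin{enumerate}
\item The maps $\iota$ and $\pi$ are chain maps.
\item The terms of $S(V)$ and of $S(V|W)$ are projective functors of one and two lattices, respectively, and $H_n(S(V|W))=0$ for $n\leq k+1$.
\item $H_n(\gr_t)=0$ for $n<t(a+1)$.
\item If $t\geq2$ is not a power of $p$, then $\gr_t$ is a natural direct summand of $T(V,V)$ for some mixed functor $T$.
\end{enumerate}
\end{lemma}

A \emph{chain map through degree $n$} is a natural map that is defined in degrees at most $n$ and commutes with $\partial$. Two such maps $g,g'$ are \emph{homotopic through degree $n$} if $g-g'=\partial h+h\partial$ in degrees at most $n$, for a natural map $h$ that raises degrees by one. The next statement is the vanishing lemma of \citet{pirashvili}, in a form that keeps track of degrees.

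\begin{lemma}\label{lem:pirashvili}
Let $T$ be mixed and $n\leq k+1$. Every chain map $S(V)\to T(V,V)$ through degree $n+1$ is homotopic to zero through degree $n$.
\end{lemma}

Now consider the map $j\colon S(V)\to\St(A(V))$ induced by $E_0(V)\subseteq A(V)$. By Lemma~\ref{lem:stable}(3), we can push it into $F_{Q-1}$ through degree $Q(a+1)-1$. None of the weights $Q-1,\dots,b+1$ is a power of $p$. So each of them can be removed at the cost of one degree.

\begin{proposition}\label{prop:compress}
Through degree $aQ+b$, the map $j$ is homotopic to a chain map with values in $F_b$.
\end{proposition}

Evaluating this homotopy at $\sigma$ and applying $\Lambda\pi$ proves Proposition~\ref{prop:step}. Applying that proposition layer by layer gives the left-hand inequality of \eqref{eq:main}.

\begin{theorem}\label{thm:lower}
It holds that $d_p(\rr)\geq\sum_{i=1}^\ell(r_i-1)\,Q_{i+1}\cdots Q_\ell$.
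\end{theorem}

\begin{corollary}\label{cor:onelayer}
For every rank vector,
\[
N(r_1,\dots,r_\ell)\ \leq\ \min_p\, Q_1(p)\cdots Q_\ell(p)\ <\ N(2,r_1,\dots,r_\ell).
\]
\end{corollary}

\begin{corollary}\label{cor:uniform}
Let $q$ be the least prime power with $q\geq r$. For $\ell$ layers of rank $r$,
\[
\tfrac{r-1}{q-1}\,q^\ell\ \leq\ 1+(r-1)\frac{q^\ell-1}{q-1}\ \leq\ N(r,\dots,r)\ \leq\ 1+q^\ell-(q-r+1)^\ell\ \leq\ q^\ell .
\]
The least number of such layers that computes the maximum of $n\geq2$ numbers with integer weights is $\lceil\log_q n\rceil$ or $\lceil\log_q n\rceil+1$.
\end{corollary}

\section{When the product bound is tight}\label{sec:tight}

Theorem~\ref{thm:lower} rounds up every rank except the first. The example of \citet{grillo} gains its extra number, at the prime $2$, from the first layer. The next proposition provides such a gain in general.

\begin{proposition}\label{prop:plusone}
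If $a+1$ is not a power of $p$ and $d=(a+1)(b+1)$, then $m_d\in\G_{a,b}$.
\end{proposition}

The idea is as follows. In this dimension, $[m_d]$ is a combination of the values of a multilinear function of $b+1$ simplices of dimension $a+1$. This function is invariant under shears, so it is a multiple of the determinant. It also vanishes when one simplex is replaced by a product of two smaller ones. Such a product consists of $\binom{a+1}{i}$ simplices, so the multiple is zero.

\begin{theorem}\label{thm:iff}
Let $\ell\geq2$. Then $N(\rr)=r_1\cdots r_\ell$ if and only if all ranks are powers of the same prime.
\end{theorem}

\begin{corollary}\label{cor:exact}
If $r=2^m-1\geq3$, then $N(r,2)=2r+1$. In particular, $N(3,2)=7$. With $\ell\geq2$ layers in total, $N(2,\dots,2,3)=2^{\ell+1}-1$.
\end{corollary}

So a final layer of rank $3$ falls just one number short of two further ReLU layers.

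\section{Conclusion and Limitations}

The example with seven numbers is the smallest case of a general rule: integral maxout layers behave as if their ranks were rounded up to powers of a common prime, chosen least favourably. We proved this up to one layer for all rank vectors, and up to the factor $(q-1)/(r-1)$ for constant rank.

We did not determine $N(\rr)$ exactly in general. Theorems~\ref{thm:upper} and~\ref{thm:lower} agree at the prime $p$ when $r_1,\dots,r_{\ell-1}$ are powers of $p$. We conjecture that the right-hand side of \eqref{eq:main} is always attained. This would make $N(\rr)$ independent of the order of the layers.

Our construction gives no useful bound on the width or on the size of the weights. We also do not claim that its networks conform with the braid fan, so it does not bear on the doubly-logarithmic lower bound of \citet{grillo}.

\appendix

\section{List of notation}\label{app:notation}

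\begin{tabular}{cp{0.78\textwidth}}
$N(\rr)$ & Largest arity of a maximum computed by an integral rank-$\rr$ network\\
$m_d$ & The function $\max\{0,x_1,\dots,x_d\}$\\
$\M_i$ & Functions computed by the first $i$ layers, with integer weights and no biases\\
$d_p(\rr)$ & Largest $d$ such that $m_d$ lies in the $\Zp$-span of $\M_\ell$\\
$Q_i$ & Least power of $p$ that is at least $r_i$\\
$\PP$, $U(\delta)$ & Integral piecewise polynomials, and those generated in degree $\leq\delta$ modulo $p$\\
$\G_{a,b}$ & $\Zp$-span of maxima of $b+1$ sums of maxima of $a+1$ linear forms\\
$E(V)$, $A(V)$ & Chains of lattice simplices, and the subalgebra generated in degree $\leq a$\\
$B(C)$, $\St(C)$ & Bar construction and its shifted iterate\\
$S(V)$ & The complex $\St(E_0(V))$\\
$F_t$, $\gr_t$ & Weight filtration of $\St(A(V))$ and its quotients\\
$\lambda$, $\Lambda$ & Class modulo $\G$ of a chain and of a word\\
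$\sigma$ & The word representing $m_d$
\end{tabular}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Deleting all biases of a network changes its function $f$ by a bounded amount, and the result is positively homogeneous. So the new network computes $\lim_{t\to\infty}f(tx)/t$. Hence biases do not help in computing a maximum.

The classes $\M_\ell$ contain the integer linear forms and are preserved by integer linear substitutions. We have
\[
\max\{x_0,\dots,x_d\}=x_0+m_d(x_1-x_0,\dots,x_d-x_0),
\]
and setting variables to zero lowers $d$. Therefore $N(\rr)\geq d+1$ if and only if $m_d\in\M_\ell$. Likewise, $d_p(\rr)\geq d$ if and only if $n\,m_d\in\M_\ell$ for some integer $n$ not divisible by $p$.

The integers $n$ with $n\,m_d\in\M_\ell$ form an ideal of $\Z$. It contains $1$ if and only if it is not contained in $p\Z$ for any prime $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:integral}]
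Call a cone \emph{unimodular} if it has the form $\tau=\{y_1,\dots,y_d\geq0\}$ for a basis $y_1,\dots,y_d$ of $\Z^d$, and put $e_\tau=1/(y_1\cdots y_d)$. Every complete rational fan has a refinement whose maximal cones are unimodular \citep[Section~2.6]{fulton}. For $u\in\PP$, choose such a fan on whose maximal cones $u$ is given by polynomials $u_\tau$. Set $\int u=\sum_\tau u_\tau e_\tau$.

Each summand has at most simple poles, along the hyperplanes spanned by the facets of its cone. Suppose that $\tau$ and $\tau'$ share a facet in $\{y_1=0\}$. After renumbering, $y_1'=-y_1$, and on this hyperplane we have $y_i'=y_i$ for $i\geq2$ and $u_\tau=u_{\tau'}$. So the two poles cancel, and $\int u$ is a polynomial. Its denominators were products of primitive linear forms, so it has integer coefficients by Gauss' lemma.

To see that $\int u$ does not depend on the fan, it suffices to treat refinements. Let a unimodular cone $\tau=\{y_1,\dots,y_d\geq0\}$ be subdivided into unimodular cones $\rho$. By the same cancellation, $y_1\cdots y_d\sum_\rho e_\rho$ has no poles. It has degree zero, so it is constant. Its restriction to $\{y_1=0\}$ is the corresponding expression for the subdivided facet. By induction on $d$, the constant is $1$. Thus $\sum_\rho e_\rho=e_\tau$.

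The map $\int$ is $\Z[x]$-linear and lowers degrees by $d$, so it vanishes in degrees less than $d$. Finally, put $x_0=0$. The cones $\{x_i\geq x_j\text{ for all }j\}$, for $i=0,\dots,d$, are unimodular. Hence
\[
\int m_d^{\,q}=\sum_{i=0}^d\frac{x_i^{\,q}}{\prod_{j\neq i}(x_i-x_j)}.
\]
This divided difference is the sum of all monomials of degree $q-d$ in $x_0,\dots,x_d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
We use induction on $i$. For $i=0$ we have $q_0=e_0=1$, and linear forms lie in $U(0)$.

Let $i\geq1$. Since $q_i$ is a power of $p$, the map $f\mapsto f^{q_i}$ is additive modulo $p\cdot\PP$. So it suffices to consider $h=\max\{f_1,\dots,f_r\}$ with $r=r_i$ and $f_j\in\M_{i-1}$. Write $Q=Q_i$, $q=q_{i-1}$ and $e=e_{i-1}$. Raising the identity $\prod_j(h-f_j)=0$ to the power $q$ gives
\[
\prod_{j=1}^r(h^q-f_j^q)\equiv0\pmod{p\cdot\PP}.
\]
Divide the polynomial $T^Q$ by the monic polynomial $\prod_j(T-T_j)$. The remainder is $\sum_{n<r}T^nR_n$, where $R_n\in\Z[T_1,\dots,T_r]$ is homogeneous of degree $Q-n$. Therefore
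\[
h^{qQ}\equiv\sum_{n=0}^{r-1}h^{qn}\,R_n(f_1^q,\dots,f_r^q)\pmod{p\cdot\PP}.
\]
We have $h^{qn}\in U(qn)$, and $f_j^q\in U(q-e)$ by induction. So the $n$-th summand lies in
\[
U\big(qn+(Q-n)(q-e)\big)=U\big(qQ-(Q-n)e\big).
\]
As $n\leq r-1$, this is contained in $U(q_i-e_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $q=q_\ell$ and $d=q_\ell-e_\ell+1$, so that $1\leq d\leq q$. Suppose that $n\,m_d\in\M_\ell$ for an integer $n$ not divisible by $p$. By Proposition~\ref{prop:power}, $n^qm_d^{\,q}\in U(d-1)$. Hence $n^q\int m_d^{\,q}\in p\,\Z[x]$. But by Lemma~\ref{lem:integral}, the coefficient of $x_1^{q-d}$ in $\int m_d^{\,q}$ is $1$, a contradiction. So $d_p(\rr)<d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lambda}]
(1) Consider a tuple $(v_0,\dots,v_{d+1})$. Let $\alpha_i$ be $(-1)^i$ times the determinant that occurs in the value of $\lambda$ on its $i$-th face. By Cramer's rule, $\sum_i\alpha_i=0$ and $\sum_i\alpha_iv_i=0$. If all $\alpha_i$ vanish, there is nothing to prove. Otherwise the sets $Z_+=\{i:\alpha_i>0\}$ and $Z_-=\{i:\alpha_i<0\}$ are both nonempty.

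At every point, some convex combination of the $v_i$ with $i\in Z_+$ equals one of the $v_i$ with $i\in Z_-$. So the smallest value in $Z_+$ is at most the largest value in $Z_-$. Pairing the subsets of $Z_+$ that differ in this smallest element gives the identity of \citet{wangsun},
\[
\sum_{I\subseteq Z_+}(-1)^{|I|}\max_{i\notin I}v_i=0 .
\]
The terms with $|I|\geq2$ lie in $\G$ by \eqref{eq:standing}. Hence $\sum_{j\in Z_+}[\max_{i\neq j}v_i]=[\max_iv_i]$. The same holds for $Z_-$. The value of $\lambda\partial$ on the tuple is the difference of these two sums, which is zero.

(2) We show the following by induction on the construction of a chain $x$ of any degree. All vertices of $x$ lie in $P$, and $\dim P\leq|x|$. If $\dim P=|x|$, then $x$ is the sum of the coherently oriented maximal simplices of a triangulation of $P$, whose vertex orders agree on common faces.

This is clear for a tuple. For a product $x'x''$, the equality $\dim(P'+P'')=|x'|+|x''|$ forces equality for both factors and makes $P'+P''$ a direct product. The shuffle product is then the staircase triangulation of the product of the two triangulations. For a cone $c(x')$, equality forces $P$ to be a pyramid over $P'$ with apex $0$, and $c(x')$ is the cone over the triangulation of $P'$.

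Now let $|x|=d$. If $\dim P<d$, then $\lambda(x)=0=[h_P]$. If $\dim P=d$, then $\lambda(x)=\pm[h_P]$ by \eqref{eq:valuation} and \eqref{eq:standing}.

(3) If both degrees are positive, we may assume that $x$ and $y$ are tuples. By (2), $\lambda(xy)$ is, up to sign, the class of a sum of two maxima of at most $d$ forms each, which is zero. If $|x|=0$, we may assume $x=\langle v\rangle$. Translating a tuple by $v$ changes its maximum by a linear form, so $\lambda((v)\cdot y)=\lambda(y)$. The case $|y|=0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Lambda}]
\emph{Boundaries.} Using $\partial c+c\partial=\mathrm{id}$ on $\bar E$ and the formula for $\partial$ on words, induction on the length gives
\[
\partial\varphi[x|w]=x\cdot\varphi(w)+\varphi\big(\partial[x|w]\big).
\]
By Lemma~\ref{lem:lambda}(1), it remains to see that $\lambda(x\cdot\varphi(w))=0$. If $w$ is nonempty, this is Lemma~\ref{lem:lambda}(3). If $w$ is empty, then $x\in A_d$ is a combination of products of tuples of degree at most $a$. By Lemma~\ref{lem:lambda}(2), each such product has the class of a sum of maxima of at most $a+1$ forms, which is zero.

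\emph{Products.} Sorting the lattice paths by their first step gives
\[
c(y)\,c(z)=c\big(y\cdot c(z)\big)+(-1)^{(|y|+1)(|z|+1)}\,c\big(z\cdot c(y)\big)
\]
in $E(V)$. This is the recursion that defines the product of words. So $\varphi$ is multiplicative, by induction on the total length. Nonempty words have positive degree, and Lemma~\ref{lem:lambda}(3) applies.

\emph{Short words.} Expand each letter into products of tuples of degree at most $a$. By Lemma~\ref{lem:lambda}(2), the value of $\Lambda$ on a word of length $t$ is a combination of classes of functions \eqref{eq:word}, in which each $g_i$ is a sum of maxima of at most $a+1$ forms. For $t\leq b$, these functions lie in $\G$.

\emph{Thin elements.} If all letters come from a sublattice $V'$ of rank less than $d$, then all vertices of the image under $\varphi$ lie in $V'$. So all determinants vanish.

\emph{The word $\sigma$.} Since $c\circ c=0$ and $c((0))=0$, we have
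\[
\varphi[\langle v_1\rangle|\cdots|\langle v_d\rangle]=(0,\ v_1,\ v_1+v_2,\ \dots,\ v_1+\dots+v_d).
\]
Hence $\varphi(\sigma)=(0,x_1,\dots,x_d)$ and $\Lambda(\sigma)=[m_d]$. Finally, $\langle v\rangle\langle w\rangle=\langle v+w\rangle-\langle v\rangle-\langle w\rangle$. So $\partial\sigma$ is a combination of words with $d-1$ letters of the form $\langle v\rangle$. Each of them comes from a sublattice generated by $d-1$ vectors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
As a graded module, the weight-$t$ part of $\St(C)$ is a finite direct sum of shifted copies of $\bar C^{\otimes t}$, one for each nesting pattern. Every shift is at least $t$. Indeed, the innermost bar construction contributes $t$, and each of the other $k$ contributes at least one. The boundary consists of three kinds of terms:
\begin{itemize}
\item[(i)] the boundary of $C$, applied to a letter;
\item[(ii)] shuffles at the outer levels, which permute the letters with signs and lower the shift;
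\item[(iii)] products of two letters in $C$, which lower the weight.
\end{itemize}

(1) For any algebra $C'$, we have $\partial[x]=-[\partial x]$ in $B(C')$. So $\iota$ is a chain map. Next, consider the map $\overline{B(C')}\to\bar C'/\bar C'^{\,2}$ that sends $[x]$ to $x$ and longer words to zero. It anticommutes with $\partial$, because the only word of length one in $\partial[x|y]$ is $\pm[xy]$. It kills products of nonempty words, since these have length at least two. The map $\pi$ is the composition of $k$ such maps.

(2) The functor $V\mapsto\Zp[V^t]=\Zp[\operatorname{Hom}(\Z^t,V)]$ is projective by Yoneda's lemma. Similarly, $(V,W)\mapsto\Zp[(V\oplus W)^t]$ is a projective functor of two lattices. The functor $\bar E_0(V)^{\otimes t}$ is a natural direct summand of $\Zp[V^t]$. So the terms of $S(V)$, of $S(V\oplus W)$, and of the summand $S(V|W)$ are projective.

By the theorem of \citet{em}, the complex $B^{k+1}(\Zp[V])$ computes the homology of the Eilenberg--Mac~Lane space $K(V,k+1)$ with coefficients in $\Zp$, naturally in $V$. Since $K(V\oplus W,k+1)=K(V,k+1)\times K(W,k+1)$, the group $H_n(S(V|W))$ is the reduced homology of the smash product of the two factors in degree $n+k$. By the K\"unneth formula, it vanishes for $n+k<2(k+1)$.

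(3) For a complex $X$, let $\Phi_t(X)$ be the weight-$t$ part of $\St(\Zp\oplus X)$, where all products in $X$ are zero. Terms of kind (iii) vanish in $\gr_t$, so $\gr_t=\Phi_t(\bar A(V))$. Filter this complex by the shift. The filtration is finite, and its quotients are sums of copies of $\bar A(V)^{\otimes t}$ shifted by at least $t$. By \eqref{eq:connected} and the K\"unneth formula, $\bar A(V)^{\otimes t}$ has no homology in degrees less than $ta$. The claim follows.

(4) Counting the letters from $X$ and from $Y$ gives a natural decomposition of complexes
\[
\Phi_t(X\oplus Y)=\bigoplus_{i=0}^t\Phi_{i,t-i}(X,Y).
\]
Apply $\Phi_t$ to the diagonal $X\to X\oplus X$, project to $\Phi_{i,t-i}(X,X)$, and apply $\Phi_t$ to the sum map $X\oplus X\to X$. This composition is multiplication by $\binom ti$. Choose $0<i<t$ such that $\binom ti$ is a unit. Then $\gr_t$ is a natural direct summand of $T(V,V)$, where
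\[
T(V,W)=\Phi_{i,t-i}\big(\bar A(V),\bar A(W)\big).
\]
This functor is mixed because $\bar A(0)=0$.
\end{proof}

In the remaining proofs, we use the \emph{comparison principle}. Suppose that the terms of a complex are projective functors, and that a second complex has no homology in degrees at most $n$. Then every chain map through degree $n$ from the first complex to the second is homotopic to zero through degree $n$. The homotopy is constructed degree by degree, by lifting cycles along $\partial$.

\begin{proof}[Proof of Lemma~\ref{lem:pirashvili}]
Let $g$ be the given map. With the two projections $\mathrm{pr}_V,\mathrm{pr}_W$ of $V\oplus W$, define
\[
\tilde g=T(\mathrm{pr}_V,\mathrm{pr}_W)\circ g_{V\oplus W}\colon\ S(V\oplus W)\to T(V,W).
\]
This is a chain map through degree $n+1$, natural in $V$ and $W$. Its restriction to $S(V)$ factors through $T(V,0)=0$, and its restriction to $S(W)$ factors through $T(0,W)=0$.

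Let $\theta\colon S(V)\to S(V|V)$ be the map induced by the diagonal $V\to V\oplus V$, followed by the projection to the third summand. Naturality of $g$ and the vanishing on the other two summands give $g=\tilde g\circ\theta$.

By Lemma~\ref{lem:stable}(2) and the comparison principle, there is a natural map $s$ on $S(V|W)$ with $\partial s+s\partial=\mathrm{id}$ in degrees at most $n$. Put $h=\tilde g\,s\,\theta$. Since $\tilde g$ commutes with $\partial$ through degree $n+1$, we get $g=\partial h+h\partial$ in degrees at most $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
For $t=Q-1,Q-2,\dots,b$, we construct a chain map $j_t\colon S(V)\to F_t$ through degree $aQ+t$ that is homotopic to $j$ through this degree. As a graded functor, $\St(A(V))$ is the direct sum of its weight parts. So a homotopy with values in a quotient by some $F_t$ has a natural lift.

By Lemma~\ref{lem:stable}(3), the complex $\St(A(V))/F_{Q-1}$ has no homology in degrees at most $Q(a+1)-1=aQ+Q-1$. By the comparison principle, $j$ is homotopic to zero modulo $F_{Q-1}$ through this degree. Lift the homotopy to $h$ and put $j_{Q-1}=j-\partial h-h\partial$.

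Now suppose that $j_t$ is given with $b<t<Q$. By the choice of $Q$, the number $t\geq2$ is not a power of $p$. By Lemmas~\ref{lem:stable}(4) and~\ref{lem:pirashvili}, the composition $S(V)\to F_t\to\gr_t$ is homotopic to zero through degree $aQ+t-1$. Lift the homotopy to a map $h$ with values in $F_t$. Then $j_{t-1}=j_t-\partial h-h\partial$ takes values in $F_{t-1}$ through that degree.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
For $d\leq a$, the function $m_d$ lies in $\G$ by definition. Let $a<d\leq aQ+b$, and assume the claim for $d-1$. Substituting linear forms into $m_{d-1}$ and adding a linear form shows that \eqref{eq:standing} holds.

By Lemmas~\ref{lem:Lambda} and~\ref{lem:stable}(1), the map $\Lambda\pi$ is well defined on $\St(A(\Z^d))_d$. It vanishes on boundaries, on $F_b$, and on thin elements. Proposition~\ref{prop:compress} gives a natural map $h$ with
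\[
j(\iota\sigma)=j_b(\iota\sigma)+\partial h(\iota\sigma)+h(\iota\,\partial\sigma).
\]
The first term on the right lies in $F_b$, and the second is a boundary. The third is thin, because $\partial\sigma$ is thin and $h$ and $\iota$ are natural. Hence
\[
[m_d]=\Lambda(\sigma)=\Lambda\pi\big(j(\iota\sigma)\big)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first note that
\begin{equation}\label{eq:compose}
d_p(r_1,\dots,r_{i-1})\geq a\quad\Longrightarrow\quad\G_{a,\,r_i-1}\text{ lies in the $\Zp$-span of }\M_i .
\end{equation}
Indeed, there is then a positive integer $n$, not divisible by $p$, such that $ng\in\M_{i-1}$ for every sum $g$ of maxima of at most $a+1$ integer linear forms. Moreover, $n\max_jg_j=\max_j(ng_j)$.

Clearly $d_p(r_1)\geq r_1-1$. For $i\geq2$, apply Proposition~\ref{prop:step} with $a=d_p(r_1,\dots,r_{i-1})$ and $b=r_i-1$, so that $Q=Q_i$. Together with \eqref{eq:compose}, it gives
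\begin{equation}\label{eq:recursion}
d_p(r_1,\dots,r_i)\ \geq\ Q_i\cdot d_p(r_1,\dots,r_{i-1})+r_i-1 .
\end{equation}
The theorem follows by induction.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:onelayer} and~\ref{cor:uniform}]
Lemma~\ref{lem:local} and Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:main}. Its right-hand side is at most $\min_pQ_1\cdots Q_\ell$. For the rank vector $(2,r_1,\dots,r_\ell)$, the first summand on its left-hand side is $Q_1\cdots Q_\ell$. This proves Corollary~\ref{cor:onelayer}.

For constant rank $r$, every prime has $Q_i\geq q$, with equality for the prime dividing $q$. Substituting this into \eqref{eq:main} gives the inequalities of Corollary~\ref{cor:uniform}. So $\ell$ layers reach at most $q^\ell$ numbers, while $\ell+1$ layers reach more than $(r-1)q^\ell\geq q^\ell$ numbers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plusone}]
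Put $r=a+1$ and $t=b+1$, so that $d=rt$. Splitting $d$ forms into $t$ groups of size $r$ shows that \eqref{eq:standing} holds. For $X_1,\dots,X_t\in E_r(\Z^d)$, the chains $\partial X_i$ lie in $\bar A_a$. Define the multilinear map
\[
\beta(X_1,\dots,X_t)=\Lambda\big[\partial X_1\,|\cdots|\,\partial X_t\big].
\]

\emph{Step 1: $[m_d]$ is a combination of values of $\beta$.}
Let $\Gamma$ be the quotient of $B(A(V))$ by the words of length at most $b$. Filtered by length, it has the quotients $\bar A^{\otimes n}$ shifted by $n$, for $n\geq t$. By \eqref{eq:connected} and the K\"unneth formula, $\Gamma$ has no homology in degrees less than $d$, and $H_d(\Gamma)$ is a quotient of $H_a(\bar A)^{\otimes t}$. Every cycle in $\bar A_a$ is a boundary in $E$. So $H_d(\Gamma)$ is generated by the words $[\partial X_1|\cdots|\partial X_t]$.

The terms of $B(E_0(V))$ are projective, as in the proof of Lemma~\ref{lem:stable}(2). By the comparison principle, the map $B(E_0(V))\to\Gamma$ is homotopic to zero through degree $d-1$, by a natural map $h$. Then $z=\sigma-h(\partial\sigma)$ is a cycle of $\Gamma$. By Lemma~\ref{lem:Lambda}, the map $\Lambda$ is defined on $H_d(\Gamma)$ and vanishes on the thin element $h(\partial\sigma)$. Hence $[m_d]=\Lambda(z)$ is a combination of values of $\beta$.

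\emph{Step 2: properties of $\beta$.}
Clearly $\beta$ vanishes if some $X_i$ is a boundary. It also vanishes if some $X_i$ lies in $A_r$. In that case, the boundary of the word $[\partial X_1|\cdots|X_i|\cdots|\partial X_t]$ equals $\pm[\partial X_1|\cdots|\partial X_t]$ plus words of length $b$.

For $X\in E_r$, we have
\[
(v)\cdot X-X=\partial\big((0,v)\cdot X\big)+(0,v)\cdot\partial X,
\]
and the last term lies in $A_r$. So $\beta$ is invariant under translating any one argument.

On tuples, $\beta$ therefore depends only on a list of $d$ vectors in $t$ blocks, where the tuple $(v_0,\dots,v_r)$ contributes the block $v_1-v_0,\dots,v_r-v_0$. It vanishes if the list is linearly dependent, because after translation the word is thin.

\emph{Step 3: $\beta=0$.}
Fix a linearly independent list, let $\gamma$ be its value under $\beta$, and consider all bases of the lattice that it spans. Let $(0,v_1,\dots,v_r)$ be one block of such a basis, and let $u$ be a vector from another block. Insert the boundary of $(0,v_1,\dots,v_j,v_j+u,\dots,v_r)$ in this argument of $\beta$. The faces that contain both $v_j$ and $v_j+u$ give dependent lists. The other two faces have opposite signs. So replacing $v_j$ by $v_j+u$ does not change $\beta$.

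Since $t\geq2$, an elementary operation within one block is a commutator of two operations between different blocks. So $\beta$ is invariant under all changes of basis of determinant $1$. In the same way, the boundary of $(0,v_1,v_2,v_1,v_3,\dots,v_r)$ shows that swapping $v_1$ and $v_2$ changes the sign of $\beta$. Hence the value of $\beta$ on any basis is $\gamma$ times its determinant relative to the fixed list.

Let $v_1,\dots,v_r$ be the first block of the fixed list, and choose $0<i<r$ such that $\binom ri$ is a unit. Replace the first argument by
\[
(0,v_1,\dots,v_i)\cdot(0,v_{i+1},\dots,v_r)\in A_r .
\]
This is a signed sum of $\binom ri$ tuples. Each of them yields a basis whose determinant equals its sign. By Step 2, $\binom ri\gamma=0$, so $\gamma=0$. Thus $\beta=0$, and $[m_d]=0$ by Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If all ranks are powers of $p$, then Theorem~\ref{thm:upper} gives $N(\rr)\leq r_1\cdots r_\ell$, and the product bound gives equality.

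Otherwise, let $p$ be any prime. By Lemma~\ref{lem:local}, it suffices to show that $d_p(\rr)\geq r_1\cdots r_\ell$. Some rank is not a power of $p$. If this holds for some $r_j$ with $j\geq2$, then $Q_j>r_j$, and Theorem~\ref{thm:lower} gives
\[
d_p(\rr)>\sum_{i=1}^\ell(r_i-1)\,r_{i+1}\cdots r_\ell=r_1\cdots r_\ell-1.
\]
If $r_1$ is not a power of $p$, then Proposition~\ref{prop:plusone} and \eqref{eq:compose} give $d_p(r_1,r_2)\geq r_1r_2$. By \eqref{eq:recursion}, every further layer multiplies $d_p$ by at least its rank.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For $r=2^m-1\geq3$, Theorem~\ref{thm:upper} with $p=2$ gives $N(r,2)\leq1+2(r+1)-2=2r+1$. Theorem~\ref{thm:iff} gives $N(r,2)>2r$.

For $\rr=(2,\dots,2,3)$, Theorem~\ref{thm:upper} with $p=2$ gives $N(\rr)\leq2^{\ell+1}-1$. For $\ell=2$, Theorem~\ref{thm:iff} gives $N(\rr)\geq7$. Let $\ell\geq3$. Theorem~\ref{thm:lower} gives $1+d_2(\rr)\geq2^{\ell+1}-1$. For odd $p$, all $Q_i$ are at least $3$, so it gives
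\[
1+d_p(\rr)\geq3+(3+3^2+\dots+3^{\ell-1})=\frac{3^\ell+3}{2}\geq2^{\ell+1}-1.
\]
Lemma~\ref{lem:local} completes the proof.
\end{proof}

\end{document}
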